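# The Commutation Graph of Bell Difference Samples Has Few Maximal Cliques

Claude

*Autonomous unpublished manuscript*

## Abstract

Draw $m$ Bell difference samples from an $n$-qubit state, and join two samples when their Pauli operators commute. Grewal, Iyer, Kretschmer, and Liang approximate a state by a stabilizer state by searching the maximal cliques of this graph, whose number they bound by $O(3^{m/3})$. We ask how many there can really be, and prove the following.

- The largest possible expected number of maximal cliques is $m^{\log_2 m-\Theta(\log\log m)}$. A superposition of two stabilizer states attains this bound.
- A maximum clique can be found in time $\mathrm{poly}(n)\,m^{O(\log m)}$. This is optimal under the randomized exponential time hypothesis.
- From $\widetilde O(n/\varepsilon^4)$ Bell difference samples of any state, one can compute a list of stabilizer bases that simulates *every* stabilizer-basis measurement of that state to $\ell_2$ error $\varepsilon$. The running time is $\mathrm{poly}(n)(1/\varepsilon)^{O(\log(1/\varepsilon))}$.
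- With the same time bound and polynomially many copies, one can approximate the closest *mixture* of stabilizer states in Hilbert–Schmidt distance.

The upper bounds share one source. A Bell sample is unlikely to commute with many independent anticommuting pairs, and a graph needs many such configurations in order to have many maximal cliques.

## 1 Introduction

Bell difference sampling [Mon17, GNW21] turns four copies of a quantum state into a random Pauli operator. When the state overlaps a stabilizer state $|\phi\rangle$, a noticeable fraction of the samples stabilize $|\phi\rangle$ up to sign. The difficulty is to tell which ones.

Grewal, Iyer, Kretschmer, and Liang [GIKL24] made this a graph problem. The useful samples commute with one another, so they form a clique in the *commutation graph* of all the samples. Their algorithm lists every maximal clique. Their analysis uses the bound $O(3^{m/3})$, which holds for every graph on $m$ vertices [MM65].

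Nothing better is true for arbitrary Pauli operators. The $3n$ operators of weight one have $3^n$ maximal commuting subsets, and every graph is the commutation graph of some list of Paulis. However, these Paulis come from measuring a quantum state. This suggests the following question:

> *How many maximal cliques can the commutation graph of Bell difference samples have, and how hard is it to find the largest one?*

We answer both parts. The answer holds for every input state, with no promise on its stabilizer fidelity. For that reason it applies to optimization problems well beyond finding the closest stabilizer state.

### 1.1 Our Results

#### A Sharp Count of Maximal Cliques

Logarithms are base 2 throughout.

**Theorem 1.1** (Informal version of Theorems 4.2 and 4.3). *For every state, pure or mixed, the commutation graph of $m$ Bell difference samples has at most $m^{\log m-\Omega(\log\log m)}$ maximal cliques in expectation. For $n\ge 2\log m$, the state proportional to $|0^n\rangle+|+^n\rangle$ gives at least $m^{\log m-O(\log\log m)}$.*

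The upper bound does not depend on $n$. For comparison, a uniformly random graph has only $m^{(1/2+o(1))\log m}$ maximal cliques in expectation.

It follows that the algorithm of [GIKL24], with two routine changes, finds a nearly closest stabilizer state in time $(n/\tau)^{O(\log(n/\tau))}/\varepsilon^2$, where $\tau$ is the stabilizer fidelity and $\varepsilon$ is the error (Corollary 4.5). The original bound was $\exp(O(n/\tau^4))/\varepsilon^2$.

Quasipolynomial time for that task is already known. Chen, Gong, Ye, and Zhang [CGYZ25] achieve $\mathrm{poly}(n,1/\varepsilon)(1/\tau)^{O(\log(1/\tau))}$ by adaptively postselecting the state. They also bound the number of stabilizer states that are approximate local maxima of fidelity, which is the closest result to ours that we know of. Their bound does not control the cliques: our extremal state has constant stabilizer fidelity, yet it has superpolynomially many.

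#### The Complexity of Finding a Largest Clique

**Theorem 1.2** (Informal version of Corollary 4.5 and Theorem 5.3). *A maximum clique among $m$ Bell difference samples can be found in expected time $\mathrm{poly}(n,m)\,m^{\log m}$. Under the randomized exponential time hypothesis (ETH), time $\mathrm{poly}(n)\,m^{o(\log m)}$ is impossible, even for pure states.*

Leone, Eisert, and Oliviero [LEO26] prove a related ETH lower bound for deciding whether a given density matrix is a mixture of stabilizer states. Like them, we encode about $n^2$ Boolean variables in $n$ qubits.

#### Every Stabilizer Measurement from One List

**Theorem 1.3** (Informal version of Corollary 6.4). *There is a classical algorithm that takes $\widetilde O(n/\varepsilon^4)$ Bell difference samples of a state $\rho$, runs in time $\mathrm{poly}(n)(1/\varepsilon)^{O(\log(1/\varepsilon))}$, and outputs a list of stabilizer bases with the following property, with high probability. For every stabilizer basis $S$ there is a listed basis $L$ such that measuring $\rho$ in $L$ beforehand changes the outcome distribution in $S$ by at most $\varepsilon$ in $\ell_2$ norm.*

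Thus every stabilizer-basis measurement is, approximately, a classical post-processing of a listed one. A list of size $(1/\varepsilon)^{\Omega(\log(1/\varepsilon))}$ can be necessary.

As a first application, Bell measurements alone suffice to find the Clifford circuit that best diagonalizes $\rho$ (Corollary 6.5). For pure states this is the optimization defining the Rényi-2 basis-minimized stabilizerness asymmetry, which [TFH+24] evaluate numerically on about ten qubits.

#### The Closest Mixture of Stabilizer States

Let $\mathrm{STAB}_n$ be the convex hull of the $n$-qubit stabilizer states.

**Theorem 1.4** (Informal version of Theorem 7.3 and Corollary 7.4). *Using $\mathrm{poly}(n,1/\varepsilon)$ copies of $\rho$ and time $\mathrm{poly}(n)(1/\varepsilon)^{O(\log(1/\varepsilon))}$, one can find a point of $\mathrm{STAB}_n$ whose Hilbert–Schmidt distance from $\rho$ is within $\varepsilon$ of the minimum.*

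*If $\rho$ has rank at most $R$, one can decide whether it lies in $\mathrm{STAB}_n$ or is $\varepsilon$-far from it in trace distance. This takes $\mathrm{poly}(n,R/\varepsilon)$ copies and time $\mathrm{poly}(n)(R/\varepsilon)^{O(\log(R/\varepsilon))}$.*

We know of no earlier algorithm for either task that runs in time polynomial in $n$. The learners of [CGYZ25] maximize fidelity with $\rho$, whereas projecting onto $\mathrm{STAB}_n$ requires maximizing an indefinite observable. The polynomial-time learners of [ADGG26] lose polynomially in fidelity or output superpositions of many stabilizer states. The tester of [HT25] separates logarithmic from superlogarithmic magic in low-entropy states.

For $R=2^n$ and $\varepsilon=2^{-O(n)}$, our running time becomes $2^{O(n^2)}$. This is the scale of the lower bound in [LEO26].

### 1.2 Our Techniques

**Counting cliques.** Call a family of pairs an *antimatching* if the two operators in each pair anticommute and everything else commutes. By an inequality of Alekseev [Ale07], which refines [BY89], a graph has no more maximal cliques than antimatchings.

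An antimatching with $j$ pairs is the set of $X$ and $Z$ operators of $j$ encoded qubits. A fresh sample commutes with all of them only if a Bell measurement on those qubits has one prescribed outcome. A product state has overlap at most $2^{-j}$ with a maximally entangled state on $j$ pairs of qubits. Multiplying these probabilities makes antimatchings rare.

**Hardness.** We place a formula on a $k\times k$ grid, so that rows enforce consistency and columns enforce clauses. Candidate rows and columns become Pauli operators on $2k$ qubits, which commute exactly when they agree on their shared cell.

**Listing measurements.** The progress lemma of [GIKL24] concerns the stabilizer group of a fidelity maximizer. We prove a version for every stabilizer basis of every mixed state.

To keep $n$ out of the exponent, we list the cliques of a small sample and use each one to filter a large sample. This two-sample pattern comes from graph property testing [GGR98], and the resulting list resembles a family of graph containers [KW82]. The filtered samples need not commute, so we take the radical of their span.

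**Stabilizer mixtures.** Applied to two states at once, the list optimizes $\rho-\sigma$ over stabilizer states. This is the subroutine that the Frank–Wolfe method needs [Jag13].

## 2 Preliminaries

We write $\|\cdot\|_2$ for the Hilbert–Schmidt norm. The notation $\widetilde O$ hides factors polylogarithmic in $n$ and in the inverse error parameters. All error parameters lie in $(0,1/2]$. For a function $\mu$ and a set $A$, we write $\mu(A)=\sum_{x\in A}\mu(x)$.

By the Dvoretzky–Kiefer–Wolfowitz inequality, $O(\log(1/\delta)/\varepsilon^2)$ samples estimate all the probabilities of a distribution to $\pm\varepsilon$, except with probability $\delta$.

### 2.1 Symplectic Vector Spaces and Weyl Operators

For $x=(a,b)\in\mathbb F_2^{2n}$, let $W_x$ be the Hermitian Pauli operator $i^{a\cdot b}X^aZ^b$. Two such operators commute exactly when the symplectic product $[(a,b),(a',b')]=a\cdot b'+a'\cdot b$ vanishes. Put $\pi(a,b)=a\cdot b \bmod 2$, so that
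$$\pi(x+y)=\pi(x)+\pi(y)+[x,y].$$

A subspace $V$ with symplectic complement $V^\perp$ is

- *isotropic* if $V\subseteq V^\perp$,
- *Lagrangian* if $V=V^\perp$, and
- *nondegenerate* if $V\cap V^\perp=\{0\}$.

Every isotropic subspace extends to a Lagrangian. The number of Lagrangians lies between $2^{n^2/2}$ and $4^{n^2}$. A nondegenerate subspace has even dimension $2s$, and some Clifford circuit maps it to the Weyl operators of the first $s$ qubits.

For a state $\rho$, define
$$f_\rho(x)=\mathrm{tr}(\rho W_x),\qquad p_\rho(x)=2^{-n}f_\rho(x)^2 .$$
We identify a Lagrangian $S$ with its joint eigenbasis, which consists of stabilizer states. Measuring in this basis is the channel
$$\Delta_S(\rho)=2^{-n}\sum_{x\in S}f_\rho(x)W_x.$$
By orthogonality of the Weyl operators, any Lagrangians $S$ and $L$ satisfy
$$\|\Delta_S(\rho)-\Delta_S\Delta_L(\rho)\|_2^2=p_\rho(S\setminus L),\qquad \|\rho-\Delta_S(\rho)\|_2^2=\mathrm{tr}\rho^2-p_\rho(S).\tag{1}$$

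### 2.2 Bell Difference Sampling and Commutation Graphs

*Bell sampling* measures $\rho\otimes\rho$ in the basis $(W_x\otimes I)|\Phi^+\rangle^{\otimes n}$. Let $t_\rho$ be the distribution of the outcome $x$. A *Bell difference sample* is the sum of two independent Bell samples, and its distribution $q_\rho$ is the *Weyl distribution*. For pure $\psi$, $q_\psi$ is also the distribution of the sum of two independent samples from $p_\psi$ [GNW21, Theorem 3.2].

The Bell state labeled $x$ is an eigenvector of $W_y\otimes W_y$ with eigenvalue $(-1)^{[x,y]+\pi(y)}$. Hence
$$\mathop{\mathbf E}_{x\sim t_\rho}(-1)^{[x,y]}=(-1)^{\pi(y)}f_\rho(y)^2,\qquad \mathop{\mathbf E}_{x\sim q_\rho}(-1)^{[x,y]}=f_\rho(y)^4 .$$
Averaging characters over a subspace gives the mixed-state forms of the duality identities in [GIKL24, Theorems 3.2 and A.4]. For a subspace $V$, a vector $a$, and a Lagrangian $S$,
$$t_\rho(V+a)=\frac1{|V^\perp|}\sum_{y\in V^\perp}(-1)^{[a,y]+\pi(y)}f_\rho(y)^2,\qquad q_\rho(S)=2^{-n}\sum_{y\in S}f_\rho(y)^4.\tag{2}$$

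**Definition 2.1** (Commutation graph). Let $x_1,\dots,x_m$ be independent samples from a distribution $\mu$ on $\mathbb F_2^{2n}$. The graph $G_m(\mu)$ has vertex set $\{1,\dots,m\}$, with distinct $i,j$ adjacent when $[x_i,x_j]=0$.

We write $\mathrm{mc}(G)$ for the number of maximal cliques of $G$. The graph with no vertices has one, the empty clique.

## 3 On the Bell and Weyl Distributions

We establish two properties that hold for all states. The first is the only quantum input to our upper bound on cliques.

**Definition 3.1** (Diffuse distribution). A distribution $\mu$ on $\mathbb F_2^{2n}$ is *diffuse* if $\mu(T^\perp+a)\le 2^{-s}$ for every nondegenerate subspace $T$ of dimension $2s$ and every vector $a$.

Translates and mixtures of diffuse distributions are diffuse.

**Lemma 3.2.** *For every state $\rho$, both $t_\rho$ and $q_\rho$ are diffuse.*

*Proof.* Apply a Clifford circuit that maps $T$ to the first $s$ qubits, and let $\rho_T$ be the reduced state of those qubits. By (2),
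$$t_\rho(T^\perp+a)\le 4^{-s}\sum_{y\in T}f_\rho(y)^2=2^{-s}\,\mathrm{tr}\rho_T^2\le 2^{-s}.$$
The distribution $q_\rho$ is a mixture of translates of $t_\rho$. ∎

The second property says that Bell difference sampling reaches any part of a stabilizer basis that matters to the measurement statistics.

**Lemma 3.3.** *Let $S$ be Lagrangian. There is a vector $a_S$, computable from $S$ by linear algebra, such that $t_\rho(S+a_S)=p_\rho(S)$ for all $\rho$. Moreover, every subspace $V\subseteq S$ satisfies*
$$q_\rho(S\setminus V)\ \ge\ p_\rho(S)\,p_\rho(S\setminus V)\ \ge\ p_\rho(S\setminus V)^2.$$

*Proof.* The function $\pi$ is linear on $S$. We can therefore choose $a_S$ with $[a_S,y]=\pi(y)$ for all $y\in S$. The first claim then follows from (2).

Let $d=\dim V$, and let $\Pi_b$, for $b\in\mathbb F_2^d$, be the joint eigenprojectors of $V$. The Weyl expansion of $\sum_b\Pi_b\rho\Pi_b$ keeps exactly the terms indexed by $V^\perp$. Thus
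$$\sum_{y\in V^\perp}f_\rho(y)^2=2^n\sum_b\mathrm{tr}\big((\Pi_b\rho\Pi_b)^2\big)\le 2^n\sum_b\mathrm{tr}(\Pi_b\rho)^2=2^{n-d}\sum_{y\in V}f_\rho(y)^2,$$
where the last step is Parseval's identity on $\mathbb F_2^d$. Since $|V^\perp|=2^{2n-d}$, equation (2) gives $t_\rho(V+a)\le p_\rho(V)$ for every $a$.

Now draw independent $y,y'\sim t_\rho$. With probability $p_\rho(S)$ we have $y\in S+a_S$. Given any such $y$, the sample $y'$ lies in $(S+a_S)\setminus(V+y)$ with probability at least $p_\rho(S)-p_\rho(V)$. In that event, $y+y'\in S\setminus V$. ∎

## 4 Counting Maximal Cliques

We first prove the upper bound for all diffuse distributions. We then give a state that matches it and draw the algorithmic conclusions.

### 4.1 Antimatchings Are Rare

An *antimatching* of size $k$ is a set of $k$ disjoint nonadjacent pairs of vertices such that all other pairs among these $2k$ vertices are adjacent. Let $\mathrm{am}(G)$ count the antimatchings of all sizes, including the empty one. We include a proof of the next lemma for completeness.

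**Lemma 4.1** ([Ale07]). *Every graph satisfies $\mathrm{mc}(G)\le\mathrm{am}(G)$.*

*Proof.* We use induction on the number of vertices. Both sides equal 1 when there are none.

Fix a vertex $v$. For each vertex $u\ne v$ not adjacent to $v$, let $G_{uv}$ be the subgraph induced on the common neighbors of $u$ and $v$. Sorting antimatchings by the partner of $v$, if it has one, gives
$$\mathrm{am}(G)=\mathrm{am}(G-v)+\sum_u\mathrm{am}(G_{uv}).$$
It suffices to show that $\mathrm{mc}$ satisfies the same relation with "$\le$" in place of "$=$".

The map $Q\mapsto Q\setminus\{v\}$ is injective on maximal cliques of $G$. So at most $\mathrm{mc}(G-v)$ of them map to maximal cliques of $G-v$.

Every other maximal clique $Q$ contains $v$, and some $u\notin Q$ is adjacent to all of $Q\setminus\{v\}$. Since $Q$ is maximal, $u$ is not adjacent to $v$. Then $Q\setminus\{v\}$ is a clique of $G_{uv}$. It is maximal there, because a vertex extending it would also extend $Q$. ∎

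**Theorem 4.2.** *If $\mu$ is diffuse, then*
$$\mathbf E\,\mathrm{mc}(G_m(\mu))\ \le\ \sum_{k\ge0}\frac{m^{2k}\,2^{-k^2}}{k!}.$$
*The right side is at most $e\cdot m^{\log m}$, and is $m^{\log m-\Omega(\log\log m)}$ as $m\to\infty$.*

*Proof.* Fix distinct vertices $u_1,v_1,\dots,u_k,v_k$, and reveal their samples one pair at a time.

Suppose the first $j$ pairs form an antimatching. The matrix of symplectic products of these $2j$ samples is block diagonal, with blocks $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. It is invertible, so the samples span a nondegenerate subspace $T$ of dimension $2j$. The next pair extends the antimatching only if both of its samples lie in $T^\perp$. This has probability at most $4^{-j}$.

Hence the $k$ pairs form an antimatching with probability at most $\prod_{j<k}4^{-j}=2^{-k(k-1)}$. There are at most $m^{2k}/(2^kk!)$ sets of $k$ disjoint pairs. Lemma 4.1 now gives the displayed bound.

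Put $\ell=\log m$. The $k$th term equals $2^{\ell^2-(k-\ell)^2}/k!$, so the sum is at most $e2^{\ell^2}$. More precisely, the terms with $k<\ell/2$ total at most $e2^{3\ell^2/4}$. The others total at most $e2^{\ell^2}/\lceil\ell/2\rceil!=2^{\ell^2-\Omega(\ell\log\ell)}$. ∎

### 4.2 An Extremal State

**Theorem 4.3.** *Let $n\ge2\log m$ and $|\psi\rangle\propto|0^n\rangle+|+^n\rangle$. Then*
$$\mathbf E\,\mathrm{mc}(G_m(q_\psi))\ \ge\ m^{\log m-2\log\log m-O(1)}.$$

*Proof.* We may assume that $m$ is large. Let $U_X$ and $U_Z$ be the uniform distributions on the $X$-type and $Z$-type Weyl operators. Every nonidentity operator of either type has expectation
$$\frac{1+2\cdot2^{-n/2}}{2+2\cdot2^{-n/2}}\ge\frac12.$$
Therefore $p_\psi\ge(U_X+U_Z)/4$ pointwise, and so $q_\psi\ge(U_X+U_Z)/16$.

We may thus generate each sample by first choosing a label. With probability $1/16$ each, the label is $X$ or $Z$, and the sample is drawn from $U_X$ or $U_Z$ respectively.

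Set $M=\lfloor m/32\rfloor$. With probability at least $1/2$, both labels occur at least $M$ times. Condition on such labels, and let $H$ be the subgraph induced on the first $M$ vertices of each label. Distinct maximal cliques of $H$ extend to distinct maximal cliques of the whole graph, so it suffices to count those of $H$.

Let $k=\lceil\log M\rceil$, and fix $k$ vertices of each label in $H$. Consider the following events, each conditioned on the earlier ones.

1. The $k$ chosen $X$-type samples are linearly independent. This has probability at least $1-2^{k-n}$.
2. The $k$ chosen $Z$-type samples commute with all of them. This has probability $2^{-k^2}$.
3. The chosen $Z$-type samples are linearly independent. They are uniform in a space of dimension $n-k$, so this has probability at least $1-2^{2k-n}$.
4. No other vertex of $H$ commutes with all $k$ chosen samples of the opposite type. This has probability $(1-2^{-k})^{2(M-k)}\ge(1-1/M)^{2M}\ge1/16$.

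Together, these events make the chosen vertices a maximal clique of $H$. Since $2k\le n-8$, their joint probability is at least $2^{-k^2}/32$. Thus
$$\mathbf E\,\mathrm{mc}(G_m(q_\psi))\ge\frac1{64}\binom Mk^2 2^{-k^2}\ge\frac1{64}\Big(\frac Mk\Big)^{2k}2^{-k^2}.$$
The claim follows because $k$ and $\log M$ are both $\log m-O(1)$. ∎

### 4.3 The Algorithm

**Theorem 4.4** ([TIAS77]). *The maximal cliques of an $m$-vertex graph can be listed with $\mathrm{poly}(m)$ time between consecutive outputs.*

We make two changes to Algorithm 2 of [GIKL24]. We list the cliques using Theorem 4.4. We also measure fresh copies in each candidate basis, instead of looping over its $2^n$ states.

**Corollary 4.5.**

1. *For every state $\rho$, a maximum clique of $G_m(q_\rho)$ can be found in expected time $\mathrm{poly}(n,m)\,m^{\log m}$.*
2. *If a pure state $\psi$ has stabilizer fidelity at least $\tau$, the modified algorithm finds a stabilizer state whose fidelity is within $\varepsilon$ of optimal. It succeeds with probability at least $2/3$ and takes time $(n/\tau)^{O(\log(n/\tau))}/\varepsilon^2$.*

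*Proof.* The first part combines Lemma 3.2 with Theorems 4.2 and 4.4.

For the second, [GIKL24, Lemma 5.9] shows that $m=O(n/\tau^4)$ samples contain generators for the Lagrangian of an optimal stabilizer state, with probability at least $9/10$. Any maximal clique containing these generators spans that Lagrangian.

Stop listing after $30m^{\log m}$ cliques. By Markov's inequality, the list is complete with probability at least $9/10$. For each clique that spans a Lagrangian, measure $O(\log^2m/\varepsilon^2)$ copies in its basis. With probability at least $9/10$, all empirical frequencies are accurate to $\varepsilon/2$. Output the basis state with the highest frequency. ∎

## 5 Hardness of Finding a Largest Clique

We show that the exponent in the first part of Corollary 4.5 is optimal up to a constant. By sparsification [IPZ01], randomized ETH implies that no bounded-error classical algorithm decides 3-SAT with $N$ clauses in time $2^{o(N)}$. By the usual linear-size reduction, we may assume that every clause has at most three variables and every variable occurs at most three times.

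### 5.1 From Formulas to Lagrangians

A *grid instance* consists of sets $R_1,\dots,R_k,C_1,\dots,C_k\subseteq\mathbb F_2^k$. It is *solvable* if some $k\times k$ matrix has its $i$th row in $R_i$ and its $j$th column in $C_j$ for all $i,j$. The next lemma is a grouping argument of a standard kind; compare [CFG+17].

**Lemma 5.1.** *In time $2^{O(\sqrt N)}$, a formula as above can be converted into a grid instance with $k=O(\sqrt N)$ that is solvable exactly when the formula is satisfiable.*

*Proof.* Each variable shares a clause with at most six others. Color the variables with seven colors so that variables sharing a clause get different colors. Cut the color classes into $O(\sqrt N)$ groups of size at most $\lceil\sqrt N\rceil$. These groups are the rows.

Say that two clauses conflict if they use variables from a common row. Each clause conflicts with fewer than $9\lceil\sqrt N\rceil$ others. Greedy coloring therefore splits the clauses into $O(\sqrt N)$ conflict-free groups. These are the columns.

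Place each occurrence of a variable in the cell given by the variable's row and the clause's column. Distinct occurrences get distinct cells. Let $R_i$ require that occurrences of the same variable in row $i$ have equal values. Let $C_j$ require that the clauses of column $j$ be satisfied. Pad to a square with unconstrained rows or columns. ∎

Put $r=2k$, and write a vector in $\mathbb F_2^{2r}$ as its $X$-part followed by its $Z$-part. Define the *options*
$$(e_i,a;\,0,0)\ \text{ for }a\in R_i,\qquad(0,0;\,b,e_j)\ \text{ for }b\in C_j.$$
The symplectic product of these two vectors is $b_i+a_j$. It vanishes exactly when the proposed row and column agree on cell $(i,j)$.

Call the nonzero vectors of the forms $(0,a;0,0)$ and $(0,0;b,0)$ *forbidden*. Define
$$w(x)=\begin{cases}k+2&\text{if $x$ is an option,}\\0&\text{if $x$ is forbidden or zero,}\\k+1&\text{otherwise,}\end{cases}\qquad w_0=(k+1)(2^r-1)+2k .$$

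**Lemma 5.2.** *Every Lagrangian $S\subseteq\mathbb F_2^{2r}$ has $w(S)\le w_0$. Equality is attained by some $S$ if and only if the grid instance is solvable.*

*Proof.* We have
$$w(S)=(k+1)(2^r-1)+\#\{\text{options in }S\}-(k+1)\,\#\{\text{forbidden vectors in }S\}.$$
Suppose $S$ contains $g$ forbidden vectors of $X$-type. Two options for the same row differ by such a vector, so $S$ has at most $g+1$ options per row. The $X$-type vectors therefore contribute at most $k(g+1)-(k+1)g=k-g$ to the last two terms. The same holds for columns and $Z$-type vectors. This proves the inequality.

Equality forces $S$ to contain exactly one option for each row and each column. These options commute, so they describe a solution.

Conversely, the $2k$ options of a solution are linearly independent and commute, so they span a Lagrangian. It contains no forbidden vector, because any nonempty sum of them retains some $e_i$ or $e_j$. ∎

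### 5.2 From Lagrangians to Pure States

We use concentration on the unitary group [MM13, Corollary 17]. If $F$ is $\lambda$-Lipschitz in Hilbert–Schmidt norm and $U$ is Haar-random in dimension $D$, then
$$\Pr\big[|F(U)-\mathbf EF|\ge u\big]\le2e^{-Du^2/(12\lambda^2)}.$$

**Theorem 5.3.** *Assume randomized ETH. Then no classical algorithm running in time $\mathrm{poly}(n)\,m^{o(\log m)}$ computes the clique number of $G_m(q_\psi)$ from the samples, with probability at least $2/3$, for every pure state $\psi$.*

*Proof.* Given a formula, construct $w$ as above. Let $\theta=2^{-9r}$ and
$$\rho=2^{-r}\Big(I+\sum_{x\ne0}(\theta w(x))^{1/4}\,W_x\Big).$$
Since $w(x)\le2^r$, every coefficient in the sum is at most $4^{-r}$. So $\rho$ is a state, and $f_\rho(x)^4=\theta w(x)$ for $x\neq0$.

Purify $\rho$ using $36r$ extra qubits, and apply a Haar-random unitary $U$ to the extra qubits. Call the result $\psi$; it has $n=37r$ qubits.

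If $W_x$ acts nontrivially on the extra qubits, then $f_\psi(x)$ is a 2-Lipschitz function of $U$ with mean zero. By concentration and a union bound, with probability $1-o(1)$ all such $x$ satisfy $|f_\psi(x)|\le2^{-12r}$. The sum of $f_\psi(x)^4$ over any $2^n$ of them is then at most $2^{-11r}\le\theta/4$.

For a Lagrangian $S\subseteq\mathbb F_2^{2n}$, let $S'$ consist of its elements supported on the first $r$ qubits. By (2),
$$1+\theta w(S')\ \le\ 2^nq_\psi(S)\ \le\ 1+\theta w(S')+\theta/4 .$$
The subspace $S'$ is isotropic, every Lagrangian of $\mathbb F_2^{2r}$ arises as some $S'$, and $w$ takes nonnegative integer values. Write $q^*=\max_Sq_\psi(S)$. Lemmas 5.1 and 5.2 give:

- if the formula is satisfiable, then $2^nq^*\ge1+\theta w_0$;
- otherwise, $2^nq^*\le1+\theta w_0-3\theta/4$.

The clique number is the largest number of samples in one Lagrangian. Take $m=Cn^24^n/\theta^2=2^{O(\sqrt N)}$ for a large constant $C$. By Hoeffding's inequality and a union bound over Lagrangians, with probability $1-o(1)$ the clique number divided by $m$ is within $2^{-n}\theta/4$ of $q^*$. It therefore decides satisfiability.

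The amplitudes of $\psi$ and the samples can be generated classically, with statistical error $o(1)$, in time $2^{O(n)}=2^{O(\sqrt N)}$. An algorithm as in the statement would thus solve 3-SAT with bounded error in time $2^{o(N)}$. ∎

## 6 Listing Stabilizer Measurements

Say that a Lagrangian $L$ *$\gamma$-covers* a Lagrangian $S$ under $\mu$ if $\mu(S\setminus L)\le\gamma$. We compute a list that covers every Lagrangian under any diffuse $\mu$. We then interpret the list using Lemma 3.3.

Throughout this section, set $c=\lceil\log(2/\gamma)\rceil$ and $\eta=\gamma/(2c)$.

### 6.1 Every Heavy Lagrangian Has a Core

**Lemma 6.1.** *Let $\mu$ be diffuse, and let $S$ be a Lagrangian with $\mu(S)>\gamma$. There is a subspace $V\subseteq S$ such that $\mu(S\setminus V)\le\gamma$ and $\mu(V\setminus U)\ge\eta$ for every proper subspace $U\subset V$.*

*Proof.* Start with $V=S$. While some hyperplane $U$ of $V$ has $\mu(V\setminus U)<\eta$, replace $V$ by $U$.

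Suppose this happened $c$ times. At that point, $\dim V=n-c$ and $\mu(V)>\gamma-c\eta=\gamma/2\ge2^{-c}$. However, any linear complement $T$ of $V$ in $V^\perp$ is nondegenerate of dimension $2c$, and $V\subseteq T^\perp$. This gives $\mu(V)\le2^{-c}$, a contradiction.

So the process stops earlier, having removed mass at most $c\eta\le\gamma$. ∎

### 6.2 The Algorithm

Let $m_2=\lceil10n/\eta\rceil$. Let $m_1$ be the least positive integer with $(m_1+m_2)e^{-\eta(m_1-1)}\le1/10$, so that $m_1=O(\eta^{-1}\log(n/\eta))$. Finally, put
$$K=\lceil30\,m_1^{\log m_1}\rceil\le2^{O(\log^2(1/\gamma)+(\log\log 4n)^2)}\le\mathrm{poly}(n)\,(1/\gamma)^{O(\log(1/\gamma))}.$$

> **Algorithm 1: Listing Lagrangians**
>
> **Input:** $m_1+m_2$ samples from $\mu$.
> **Promise:** $\mu$ is diffuse.
> **Output:** At most $K$ Lagrangians.
>
> 1. Let $A$ be the first $m_1$ samples and $B$ the rest.
> 2. List the maximal cliques of the commutation graph of $A$, stopping after $K$ of them.
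> 3. For each listed clique $Q$:
>    - Let $N_Q$ be the span of the samples in $B$ that commute with all of $Q$.
>    - Extend the isotropic subspace $N_Q\cap N_Q^\perp$ to a Lagrangian, and output it.

**Lemma 6.2.** *For each fixed Lagrangian $S$, with probability at least $7/10$ some output of Algorithm 1 $\gamma$-covers $S$.*

*Proof.* If $\mu(S)\le\gamma$, any output works. Otherwise, take $V$ from Lemma 6.1. We claim that each of the following events has probability at least $9/10$.

(a) *The samples in $B\cap V$ span $V$.* Until they do, each new sample increases the dimension of their span with probability at least $\eta$. The expected number of samples needed is at most $n/\eta$, and Markov's inequality applies.

(b) *Every sample outside $V^\perp$ anticommutes with some sample in $A\cap V$.* Condition on the value $y\notin V^\perp$ of one sample. The elements of $V$ that commute with $y$ form a proper subspace of $V$. So each other sample of $A$ lies in $V$ and anticommutes with $y$ with probability at least $\eta$. A union bound gives failure probability at most $(m_1+m_2)e^{-\eta(m_1-1)}$.

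(c) *Step 2 lists every maximal clique.* This follows from Theorem 4.2 and Markov's inequality.

Assume all three events, and let $Q$ be a maximal clique containing $A\cap V$. By (b), we have $Q\subseteq V^\perp$, so all samples in $B\cap V$ commute with $Q$. By (a), it follows that $V\subseteq N_Q$.

By (b) again, every sample that commutes with $Q$ lies in $V^\perp$. Hence $N_Q\subseteq V^\perp$, which means $V\subseteq N_Q^\perp$.

The Lagrangian $L$ output for $Q$ therefore contains $V$, and $\mu(S\setminus L)\le\mu(S\setminus V)\le\gamma$. ∎

**Theorem 6.3.** *From $\widetilde O(n/\gamma)$ samples of a diffuse distribution, one can compute a list that, with probability at least $1-\delta$, contains a $\gamma$-cover of every Lagrangian. The running time and list size are at most $\mathrm{poly}(n,\log(1/\delta))\,(1/\gamma)^{O(\log(1/\gamma))}$.*

*Proof.* Use Algorithm 1 with parameter $\gamma/2$. After $2n^2$ independent runs, the probability that some Lagrangian remains uncovered is at most $4^{n^2}(3/10)^{2n^2}<1$. So there *exists* a family $\mathcal F$ of at most $2n^2K$ Lagrangians that contains a $\gamma/2$-cover of every Lagrangian.

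Fix such a family. The algorithm performs $O(\log(2n^2K/\delta))$ runs and outputs the union of their lists. With probability at least $1-\delta$, it $\gamma/2$-covers every member of $\mathcal F$. The inclusion $S\setminus L\subseteq(S\setminus S')\cup(S'\setminus L)$ completes the proof. ∎

**Corollary 6.4.** *From $\widetilde O(n/\varepsilon^4)$ Bell difference samples of $\rho$, one can compute a list $\mathcal L$ in time $\mathrm{poly}(n,\log(1/\delta))(1/\varepsilon)^{O(\log(1/\varepsilon))}$ such that, with probability at least $1-\delta$,*
$$\max_{S}\ \min_{L\in\mathcal L}\ \|\Delta_S(\rho)-\Delta_S\Delta_L(\rho)\|_2\le\varepsilon .$$

*Proof.* Apply Theorem 6.3 to $q_\rho$ with $\gamma=\varepsilon^4$. If $L$ covers $S$, then Lemma 3.3 with $V=S\cap L$ gives $p_\rho(S\setminus L)\le\varepsilon^2$. Now use (1). ∎

The exponent in the list size is optimal up to a constant. Let each qubit of $\rho$ be the pure state with Bloch vector $(1,1,1)/\sqrt3$. Then $f_\rho(x)^2\ge3^{-n}$ for every $x$, so $p_\rho(S\setminus L)\ge3^{-n}/2$ whenever $S\ne L$. For $\varepsilon=3^{-n/2}/2$, the list must contain all $2^{\Omega(n^2)}$ Lagrangians.

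**Corollary 6.5** (Best Clifford diagonalization). *Using $\widetilde O(n/\varepsilon^2)$ Bell samples and time $\mathrm{poly}(n)(1/\varepsilon)^{O(\log(1/\varepsilon))}$, one can find, with probability at least $2/3$, a Lagrangian $L$ with*
$$\|\rho-\Delta_L(\rho)\|_2^2\le\min_S\|\rho-\Delta_S(\rho)\|_2^2+\varepsilon.$$

*Proof.* By (1), the task is to maximize $p_\rho(L)$. Corollary 6.4 with error $\sqrt{\varepsilon/2}$ gives a list containing a Lagrangian within $\varepsilon/2$ of the maximum. Since $p_\rho(L)=t_\rho(L+a_L)$, one batch of $O(\log(2|\mathcal L|)/\varepsilon^2)$ fresh Bell samples estimates every listed value to $\pm\varepsilon/4$. Output the best. ∎

## 7 The Closest Mixture of Stabilizer States

We first use the list to optimize a difference of two states over stabilizer states. We then iterate that subroutine to project onto $\mathrm{STAB}_n$. The following result keeps the number of copies polynomial.

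**Theorem 7.1** ([HKP21]). *Given $M$ Weyl operators, one can estimate their expectations in an unknown state, including signs, to $\pm\alpha$ with probability at least $1-\delta$. This takes $O(\log(M/\delta)/\alpha^4)$ copies and time $\mathrm{poly}(n,M,1/\alpha,\log(1/\delta))$.*

### 7.1 Optimizing a Difference of States

**Lemma 7.2.** *Given copies of $\rho$ and an explicit mixture $\sigma$ of $k$ stabilizer states, one can find a stabilizer state that maximizes $\langle\phi|\rho-\sigma|\phi\rangle$ to within $\varepsilon$, with probability at least $1-\delta$. This takes $\widetilde O(n/\varepsilon^4)$ copies and time $\mathrm{poly}(n,k,1/\delta)(1/\varepsilon)^{O(\log(1/\varepsilon))}$.*

*Proof.* Put $D=\rho-\sigma$ and $\alpha=\varepsilon/10$, and let $\mathrm{OPT}$ be the maximum. Samples from $q_\sigma$, Weyl expectations of $\sigma$, and overlaps of $\sigma$ with stabilizer states are all available in polynomial time [AG04]. We run each randomized step below with failure probability at most $\delta/5$.

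Let $v(L)$ be the largest diagonal entry of $D$ in the basis $L$. Since $\mathrm{tr}D=0$, we have $v(L)\ge0$.

*Step 1: a good basis is listed.* Apply Theorem 6.3 to the diffuse distribution $(q_\rho+q_\sigma)/2$ with $\gamma=\alpha^4/2$, obtaining a list $\mathcal L$. Let $\phi^*$ be optimal, let $S$ be its Lagrangian, and let $L\in\mathcal L$ cover $S$. Lemma 3.3 and (1), applied to both states, give $\|\Delta_S(D)-\Delta_S\Delta_L(D)\|_2\le2\alpha$. The map $\Delta_S$ preserves expectations in $\phi^*$. Therefore
$$\mathrm{OPT}\le\langle\phi^*|\Delta_L(D)|\phi^*\rangle+2\alpha\le v(L)+2\alpha.$$

*Step 2: estimating every $v(L)$.* Fix generators of $L$, and index its basis states by their sign patterns $s\in\mathbb F_2^n$. Let $g(s)$ be the corresponding diagonal entry of $D$, so that $\sum_s|g(s)|\le2$.

Choose a uniformly random linear map $h:\mathbb F_2^n\to\mathbb F_2^d$, and set $\bar g(b)=\sum_{h(s)=b}g(s)$. The collision sum
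$$\sum_{s\ne s',\ h(s)=h(s')}|g(s)g(s')|$$
has expectation at most $4\cdot2^{-d}$. Take $d=\lceil\log(20|\mathcal L|/(\alpha^2\delta))\rceil$. By Markov's inequality and a union bound, this sum is at most $\alpha^2$ for every listed $L$.

In each nonempty fiber of $h$, single out an entry of largest absolute value. Let $u$ be the sum of $|g|$ over the other entries. The fiber contributes at least $u^2$ to the collision sum, so $u\le\alpha$. It follows that $\max_b\bar g(b)\le v(L)+\alpha$.

If $v(L)>\alpha$, then a maximizer of $g$ must be the singled-out entry of its fiber, so $\max_b\bar g(b)\ge v(L)-\alpha$. If $v(L)\le\alpha$, the same inequality holds because $\sum_b\bar g(b)=0$.

Each Fourier sum $\sum_b(-1)^{z\cdot b}\bar g(b)$ equals $\pm\mathrm{tr}(DW_x)$ for a known sign and a known $x\in L$. Use Theorem 7.1 to estimate all $2^d|\mathcal L|$ of these numbers to $\pm\alpha$. Fourier inversion gives every $\bar g(b)$ to $\pm\alpha$, and hence every $v(L)$ to $\pm2\alpha$. The basis $\widehat L$ with the best estimate satisfies $v(\widehat L)\ge\mathrm{OPT}-6\alpha$.

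*Step 3: choosing a state.* Measure $O(\log(1/\delta)/\alpha^2)$ copies of $\rho$ in the basis $\widehat L$. This estimates every $g(s)$ to $\pm\alpha$. As candidates, take the observed outcomes together with $O(\log(1/\delta))$ uniformly random basis states.

If $v(\widehat L)>\alpha$, a maximizer has outcome probability greater than $\alpha$, so it is observed. Otherwise $\alpha-g$ is nonnegative with mean $\alpha$, so a random basis state has $g\ge-\alpha$ with probability at least $1/2$.

In both cases, some candidate has $g\ge v(\widehat L)-2\alpha$. The candidate with the best estimate therefore has $g\ge v(\widehat L)-4\alpha\ge\mathrm{OPT}-\varepsilon$. ∎

### 7.2 The Algorithm

The following is the Frank–Wolfe method, and its analysis is the standard one [Jag13].

> **Algorithm 2: Closest Stabilizer Mixture**
>
> **Input:** Copies of an $n$-qubit state $\rho$.
> **Output:** An explicit mixture of $O(1/\varepsilon^2)$ stabilizer states.
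>
> 1. Set $\sigma_0=|0^n\rangle\langle0^n|$ and $J=\lceil16/\varepsilon^2\rceil$.
> 2. For $j=0,\dots,J-1$:
>    - Apply Lemma 7.2 to $\rho-\sigma_j$ with error $\varepsilon^2/4$ and failure probability $1/(10J)$. Let $\phi_j$ be the density matrix of the output.
>    - Set $\sigma_{j+1}=(1-\lambda_j)\sigma_j+\lambda_j\phi_j$, where $\lambda_j=2/(j+2)$.
> 3. Return $\sigma_J$.

**Theorem 7.3.** *Algorithm 2 uses $\widetilde O(n/\varepsilon^{10})$ copies and time $\mathrm{poly}(n)(1/\varepsilon)^{O(\log(1/\varepsilon))}$. With probability at least $9/10$,*
$$\|\rho-\sigma_J\|_2^2\le\min_{\sigma\in\mathrm{STAB}_n}\|\rho-\sigma\|_2^2+\varepsilon^2.$$

*Proof.* The resource bounds follow from Lemma 7.2. Assume that all $J$ calls succeed. Let $\sigma^*$ be the minimizer, and put $D_j=\rho-\sigma_j$ and
$$h_j=\|D_j\|_2^2-\|\rho-\sigma^*\|_2^2-\varepsilon^2/2.$$
Convexity of the squared norm and the guarantee on $\phi_j$ give
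$$h_j\le2\,\mathrm{tr}\big(D_j(\sigma^*-\sigma_j)\big)-\varepsilon^2/2\le2\,\mathrm{tr}\big(D_j(\phi_j-\sigma_j)\big).$$
Since $\|\phi_j-\sigma_j\|_2^2\le2$, expanding $\|D_{j+1}\|_2^2$ yields
$$h_{j+1}\le(1-\lambda_j)h_j+2\lambda_j^2.$$
Thus $h_1\le2$. If $h_j\le8/(j+2)$, then $h_{j+1}\le8(j+1)/(j+2)^2\le8/(j+3)$. By induction, $h_J\le8/(J+2)\le\varepsilon^2/2$. ∎

**Corollary 7.4.** *Suppose $\rho$ has rank at most $R$, and either lies in $\mathrm{STAB}_n$ or has trace distance at least $\varepsilon$ from it. One can decide which, with probability at least $2/3$, using $\mathrm{poly}(n,R/\varepsilon)$ copies and time $\mathrm{poly}(n)(R/\varepsilon)^{O(\log(R/\varepsilon))}$.*

*Proof.* For any state $\sigma$, the operator $\rho-\sigma$ has at most $R$ positive eigenvalues. Their sum is the trace distance, which is therefore at most $\sqrt R\,\|\rho-\sigma\|_2$.

Run Algorithm 2 with error $\varepsilon/(2\sqrt R)$. Then $\|\rho-\sigma_J\|_2^2$ is at most $\varepsilon^2/(4R)$ in the first case and at least $\varepsilon^2/R$ in the second. This quantity equals $\mathrm{tr}\rho^2-2\,\mathrm{tr}(\rho\sigma_J)+\mathrm{tr}\sigma_J^2$. Swap tests estimate it to $\pm\varepsilon^2/(4R)$ using $O(R^2/\varepsilon^4)$ copies. ∎

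## 8 Discussion and Open Problems

Theorems 4.2 and 4.3 determine the leading term in the exponent and the order of the next term, but not its coefficient. Is the true maximum $m^{\log m-(2+o(1))\log\log m}$, as the superposition of two stabilizer states suggests?

Our hardness result concerns the exact clique number. How well can it be approximated in polynomial time? For the depolarized stabilizer state $\tau|\phi\rangle\langle\phi|+(1-\tau)I/2^n$, a sample is uniform on the Lagrangian of $\phi$ with probability $\tau^4$, and uniform on $\mathbb F_2^{2n}$ otherwise. For large $n$ this is essentially the planted clique problem, so we expect approximation ratios well below $\sqrt m$ to be hard to achieve.

Theorem 7.3 optimizes Hilbert–Schmidt distance, and in trace distance we obtain only a tester. Can one find the closest stabilizer mixture to a rank-$R$ state in trace distance within the same time bound?

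Finally, Theorem 4.2 uses only diffuseness. Which other distributions on Pauli operators are diffuse enough to make their commutation graphs tractable?
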